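# The Weakest Subdifferential Criterion for Calmness of Convex Systems in Separable Banach Spaces

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C31, 90C25, 49J52.

*Key words and phrases.* Calmness, error bounds, convex systems, constraint qualifications, relative interior.

**Abstract.** We consider a convex inequality over a closed convex set in a Banach space. We ask when calmness follows from the subdifferential, the singular subdifferential and the normal cone at the reference point, if it is also known whether the set and the domain of the function have relative interior points. We give a sufficient condition, valid in every Banach space, which is strictly weaker than that of Henrion and Jourani. In separable spaces it cannot be weakened: whenever it fails, some system with the same data has no error bound of any prescribed order. An analogous result holds for the intersection of two convex sets. A counterexample in Hilbert space shows that the optimality statement for inequalities can fail without separability.

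## 1 Introduction

A multifunction $M:Y\rightrightarrows X$ between normed spaces is *calm* at $(\bar y,\bar x)\in\operatorname{Gph}M$ if, for some $\kappa>0$,
$$\operatorname{dist}(x,M(\bar y))\le\kappa\|y-\bar y\|\quad\text{for all }(y,x)\in\operatorname{Gph}M\text{ near }(\bar y,\bar x).\tag{1}$$
This property yields multiplier rules and exact penalties, so one would like to verify it from first-order information at $\bar x$ alone. We study this problem for
$$M(y)=\{x\in C\mid f(x)\le y\}\qquad(y\in\mathbb R),\tag{2}$$
where $C$ is a closed convex subset of a Banach space, $f$ is convex and lower semicontinuous (lsc), $\bar x\in C$ and $f(\bar x)=0$.

Building on a finite-dimensional result of Henrion and Outrata [9], Henrion and Jourani [8, Theorem 3.3] proved that $M$ is calm at $(0,\bar x)$ under either of the conditions
$$\operatorname{bd}\partial f(\bar x)\cap-\operatorname{bd}N(C;\bar x)\ne\partial f(\bar x)\cap-N(C;\bar x),\tag{3}$$
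$$\operatorname{bd}\partial f(\bar x)\cap-\operatorname{bd}N(C;\bar x)=\emptyset\quad\text{and}\quad(\mathrm{CQ}^*).\tag{4}$$
Here $(\mathrm{CQ}^*)$ requires that $\partial^\infty f(\bar x)\cap-N(C;\bar x)=\{0\}$ and that $C$ or $\operatorname{epi}f$ be compactly epi-Lipschitzian.

Later work has followed two main lines. The first characterizes calmness of an individual system, or computes its modulus, from additional information, such as normal cones at neighbouring points [17] or second-order information [4].

The second concerns stability. For $C=X$, Kruger, Ngai and Théra [11] showed that $0\notin\operatorname{bd}\partial f(\bar x)$ holds exactly when calmness survives small perturbations of $f$. Kruger, López and Théra [10] identified the distance from $0$ to this boundary as the radius of stability, and [16] gives primal versions. Related results for multifunctions appear in [6, 7, 18].

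The results for $C=X$ apply to (2) through the function $f+i_C$. However, $\partial(f+i_C)(\bar x)$ is in general not determined by the separate first-order data of $f$ and $C$. Sum rules without a qualification, such as [14], use more than these data.

Our purpose is to find the weakest criterion in terms of the separate data. It consists of the boundary condition
$$0\notin\operatorname{bd}\operatorname{cl}^*\big(\partial f(\bar x)+N(C;\bar x)\big)$$
together with any one of four qualifications (Theorem 3.5). The criterion is sufficient in every Banach space. It contains (3) and (4), and it covers systems without any compactness property as well as systems for which the sum rule fails.

The main point is the converse. Suppose that the space is separable and the criterion fails. Then there is a non-calm system with the same $\partial f(\bar x)$, $\partial^\infty f(\bar x)$ and $N(C;\bar x)$, in which the set and the domain have relative interior points whenever the original ones do. The converse also holds in arbitrary Banach spaces if $\operatorname{epi}f$ is compactly epi-Lipschitzian, or if both $C$ and $\operatorname{dom}f$ have relative interior points. The criterion is not necessary for calmness of an individual system, as $f=0$ shows.

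Sufficiency rests on classical tools, mainly Robinson's estimate [12] and the Attouch–Brezis theorem [1]. What we believe to be new is the qualification (Q3) below and the proof that the list of qualifications is complete. Necessity of qualification conditions has been studied, in the different context of convex duality, by Ernst and Théra [5].

## 2 Notation

$X$ is a real Banach space, and $B$, $B^*$ are the closed unit balls of $X$, $X^*$. The symbols int, bd and cl refer to the norm topology, and $\operatorname{cl}^*$ is the weak\* closure. We write $i_Q$ for the indicator function of $Q$. Normal cones and subdifferentials are those of convex analysis. In particular, $\partial^\infty f(x)=N(\operatorname{dom}f;x)$.

Cones contain the origin. The negative polar cone of $Q$ is $Q^-$, taken in $X$ when $Q\subseteq X^*$. We put $\operatorname{cone}Q=\mathbb R_+Q$ and $\operatorname{lin}K=K\cap-K$. A set is *infinite-dimensional modulo* a subspace $L$ if it lies in no subspace $L+F$ with $\dim F<\infty$.

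For convex $Q$, $\operatorname{ri}Q$ is the interior relative to the closed affine hull, and $\operatorname{rbd}Q=\operatorname{cl}Q\setminus\operatorname{ri}Q$. We call $Q$ *solid* if $\operatorname{ri}Q\neq\emptyset$. Thus every nonempty finite-dimensional convex set is solid.

If $Q$ is solid and $0\in Q$, then $\operatorname{span}Q$ is closed. Moreover, every convex cone $K$ between $\operatorname{cone}Q$ and its closure satisfies
$$\operatorname{ri}K=\bigcup_{t>0}t\operatorname{ri}Q,\qquad \operatorname{ri}K+\operatorname{cl}K\subseteq\operatorname{ri}K.\tag{5}$$
The first formula holds because a nonempty open convex set is the interior of its closure.

## 3 A convex inequality with an abstract constraint

We translate $\bar x$ to the origin. A *system* is a pair $(f,C)$, where $f:X\to\mathbb R\cup\{\infty\}$ is lsc and convex with $f(0)=0$, and $C$ is closed and convex with $0\in C$. The system is *calm* if (2) is calm at $(0,0)$. Its first-order data are
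$$A=\partial f(0),\qquad S=\partial^\infty f(0),\qquad N=N(C;0).$$
They determine the sets
$$\Sigma=\operatorname{cl}^*(A+N),\qquad R=S^-,\qquad T=N^-,\qquad\Lambda=(A\cup S)^-.$$
Here $R=\operatorname{cl}\operatorname{cone}\operatorname{dom}f$ and $T=\operatorname{cl}\operatorname{cone}C$, while $\Lambda$ is the linearized cone of the inequality. The case $A=\Sigma=\emptyset$ is allowed.

Fix a system $(f,C)$. We use the following terms.

- An lsc convex function $g$ with $g(0)=0$ is *admissible* if $\partial g(0)=A$, $\partial^\infty g(0)=S$, and $\operatorname{dom}g$ is solid in case $\operatorname{dom}f$ is.
- A closed convex set $D\ni0$ is *admissible* if $N(D;0)=N$, and $D$ is solid in case $C$ is.
- A *companion* of $(f,C)$ is a system $(g,D)$ with $g$ and $D$ admissible.

Define
$$p(x)=\sup_{a\in A}\langle a,x\rangle\quad(x\in R),\qquad p(x)=\infty\quad(x\notin R),$$
with $\sup\emptyset=-\infty$. Then $p\le f$ and $\Lambda=\{p\le0\}$. The normal cone to $\operatorname{epi}f$ at the origin consists of $S\times\{0\}$ and the positive multiples of $A\times\{-1\}$. By the bipolar theorem, an lsc convex function $g$ with $g(0)=0$ therefore has the data $A,S$ if and only if
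$$\operatorname{cl}\operatorname{cone}\operatorname{epi}g=\operatorname{epi}p.\tag{6}$$

If $A\ne\emptyset$, then $A+S=A$. Hence $p$ is the support function of $A$, and $p+i_T$ is that of $\Sigma$. In this case $R\cap T=\{0\}$ implies $\Sigma=X^*$, and separation gives
$$0\notin\Sigma\iff p(x)<0\ \text{ for some }x\in T,\tag{7}$$
$$\big[\,0\in\operatorname{int}\Sigma\ \text{ or }\ R\cap T=\{0\}\,\big]\iff\exists\alpha>0:\ p(x)\ge\alpha\|x\|\ \ \forall x\in T\setminus\{0\}.\tag{8}$$
Both equivalences also hold for $A=\emptyset$, because then $p=-\infty$ on $R$.

We need four auxiliary results. The first identifies directions of descent.

**Lemma 3.1** *Let $\operatorname{dom}f$ be solid and $0\notin A$. Then*
$$\operatorname{ri}\Lambda=\{x\in\operatorname{ri}R\mid p(x)<0\},$$
*and this set is nonempty and open in $\operatorname{span}R$. Each of its points $x$ satisfies $f(tx)<0$ for all small $t>0$.*

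**Proof.** We work in the Banach space $L=\operatorname{span}R$. There $f$ is continuous on $\operatorname{ri}\operatorname{dom}f$, so $\operatorname{epi}f$ is solid. By (5) and $p\le f$, the function $p$ is locally bounded above on $\operatorname{ri}R$. It is therefore continuous there, or identically $-\infty$. Thus $O=\{x\in\operatorname{ri}R\mid p(x)<0\}$ is open and convex.

Since $0\notin A$, we have $f(u)<0$ for some $u$. Moving $u$ slightly towards a point of $\operatorname{ri}\operatorname{dom}f$ produces a point $o\in O$. For $\varepsilon>0$ we have $\Lambda+\varepsilon o\subseteq O\subseteq\Lambda$. So $O$ is dense in $\Lambda$, and $O=\operatorname{ri}\Lambda$.

Let $x\in O$ and $p(x)<r<0$. Then $(x,r)$ is interior to $\operatorname{epi}p$ in $L\times\mathbb R$. By (5) and (6) it belongs to $\operatorname{cone}\operatorname{epi}f$. Hence $f(tx)\le tr$ for small $t>0$. ∎

The remaining lemmas modify functions and sets without changing their first-order data.

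**Lemma 3.2**

*(a) Let $\varphi$ be admissible, let $K=\operatorname{cone}\operatorname{dom}\varphi$, and let $W$ be a convex cone. Suppose that $-e\notin K-W$ for some $e\in K$. Then there is an admissible $g\ge\varphi$ such that $g\ge0$ on $W$, and $g(x)=0$ whenever $x\in W\cap B$ and $\varphi(x)\le0$.*

*(b) Let $K$ be a convex cone, let $d\in T$, and suppose that $T\not\subseteq K-T$. Then there is an admissible $D$ with $\mathbb R_+d\subseteq D$ and $D\cap K\subseteq\mathbb R_+d$.*

**Proof.** (a) The set $Q=\{x\in B\mid\varphi(x)\le1\}$ is closed and convex, and $\operatorname{cone}Q=K$. After scaling, $e\in Q$. Put
$$\psi(x)=\inf\{-\sqrt s\mid s\in[0,1],\ x-se\in Q\},\qquad g=\max\{\varphi,\psi\}.$$
The function $\psi$ is convex, and it is lsc because $[0,1]$ is compact.

Clearly $\psi\le0$ on $Q$. If $x\in W$ and $x-se\in Q$ with $s>0$, then $-e\in K-W$, which is excluded. So $\psi\ge0$ on $W$. This gives the stated values of $g$, including $g(0)=0$.

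Let $(u,r)\in\operatorname{cone}\operatorname{epi}\varphi$ and $\varepsilon>0$. Since $(e,1)\in\operatorname{epi}\varphi$, we have $t(u+\varepsilon e,r+\varepsilon)\in\operatorname{epi}\varphi$ for small $t>0$. For small $t$ we also have $tu\in Q$ and
$$\psi(tu+t\varepsilon e)\le-\sqrt{t\varepsilon}\le t(r+\varepsilon).$$
Thus $(u+\varepsilon e,r+\varepsilon)\in\operatorname{cone}\operatorname{epi}g$. Together with $g\ge\varphi$, this proves (6).

If $\operatorname{dom}\varphi$ is solid, then $\varphi$ is bounded on some nonempty bounded set $U$ that is open in $\operatorname{span}K$. For small $t>0$ we get $tU\subseteq Q\subseteq\operatorname{dom}g$. Hence $\operatorname{dom}g$ is solid.

(b) Choose $z\in T\setminus(K-T)$. Put $\rho(x)=\operatorname{dist}(x,\mathbb R_+d)$ and
$$D=\{x\mid x-\rho(x)^2z\in T\}.$$
This set is closed, and $\mathbb R_+d\subseteq D\subseteq T$. It is convex because $\rho^2$ is convex and $z\in T$.

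For $v\in T$ and $\varepsilon,t>0$, we have $t(v+\varepsilon z)\in D$ as soon as $t\|v+\varepsilon z\|^2\le\varepsilon$. Hence $\operatorname{cl}\operatorname{cone}D=T$. It also follows that $t\big((T\cap B)+z\big)\subseteq D$ for small $t$, so $D$ is solid if $T$ is. Finally, a point $x\in D\cap K$ with $\rho(x)>0$ would give $z\in K-T$. ∎

The next proof uses the classical device of a dense linearly independent sequence.

**Lemma 3.3** *Let $L$ be a closed subspace of a separable Banach space $Z$. Let $K_1,\dots,K_m$ be convex cones, each infinite-dimensional modulo $L$. Then there are $h_n\in L^\perp$ such that $h_n\to+\infty$ pointwise on a dense subset of each $K_i$.*

**Proof.** Let $\dim F<\infty$ and $w\in K_i\setminus(L+F)$. For $x\in K_i$, the point $x+\varepsilon w$ lies in $L+F$ for at most one $\varepsilon$. So $K_i\setminus(L+F)$ is dense in $K_i$.

Take a countable base of nonempty relatively open sets for each $K_i$, and list all these sets as $U_1,U_2,\dots$. Choose inductively $z_k\in U_k$ outside $L+\operatorname{span}\{z_1,\dots,z_{k-1}\}$. The Hahn–Banach theorem in $Z/L$ gives $h_n\in L^\perp$ with $h_n(z_k)=n$ for all $k\le n$. ∎

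**Lemma 3.4** *Let $h=(h_n)$ be a sequence in $X^*$, and let $L$ be a subspace on which all $h_n$ vanish.*

*(a) Let $\varphi$ be admissible. Suppose that $h_n(u)\to-\infty$ for all $(u,r)$ in a dense subset of $\operatorname{cone}\operatorname{epi}\varphi$. Then the lsc convex function*
$$\varphi_h=\max\Big\{\varphi,\ \sup_n\,(h_n-1/n)\Big\}$$
*satisfies (6) and equals $\max\{\varphi,0\}$ on $L$.*

*(b) Let $d\in T\cap L$. Suppose that $h_n\to+\infty$ on a dense subset of $T$. Then the closed convex set*
$$T_h=\{x\in T\mid\operatorname{dist}(x,\mathbb R_+d)\le h_n(x)+1/n\ \ \forall n\}$$
*satisfies $\operatorname{cl}\operatorname{cone}T_h=T$ and $T_h\cap L=\mathbb R_+d$.*

**Proof.** The assertions concerning $L$ follow from the definitions.

Let $(u,r)$ belong to the dense set in (a). Then $h_n(u)\le r$ for all but finitely many $n$. For small $t>0$ we therefore have $th_n(u)-1/n\le tr$ for every $n$, and also $\varphi(tu)\le tr$. So $(u,r)\in\operatorname{cone}\operatorname{epi}\varphi_h$, and (6) follows.

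Likewise, a point $v$ of the dense set in (b) satisfies $h_n(v)\ge\|v\|$ for all but finitely many $n$. Hence $tv\in T_h$ for small $t>0$. ∎

We can now state the main result.

**Theorem 3.5** *For a system $(f,C)$ in a Banach space $X$, consider the boundary condition*
$$0\notin\operatorname{bd}\Sigma\tag{BC}$$
*and the following qualifications:*

- **(Q0)** *$0\in\operatorname{int}\Sigma$ or $R\cap T=\{0\}$.*
- **(Q1)** *$\operatorname{dom}f$ and $C$ are solid, and $\operatorname{ri}R\cap\operatorname{ri}T\ne\emptyset$.*
- **(Q2)** *$S\cap-N$ is a linear subspace, and it has finite codimension in $\operatorname{lin}N(Q;0)$ for some solid $Q\in\{\operatorname{dom}f,\,C\}$.*
- **(Q3)** *$\operatorname{dom}f$ is solid, and $T\cap\operatorname{rbd}\Lambda\subseteq\{0\}$.*

*(i) If (BC) and at least one of (Q0)–(Q3) hold, then $(f,C)$ and all its companions are calm.*

*(ii) Assume one of the following:*

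- *$X$ is separable;*
- *$\operatorname{dom}f$ and $C$ are both solid;*
- *$\operatorname{dom}f$ is solid and its span has finite codimension.*

*If the hypothesis of (i) fails, then some companion is not calm. More precisely, let $\mu:(0,\infty)\to(0,\infty)$ satisfy $\mu(y)\to0$ as $y\downarrow0$. Then there is a companion whose multifunction $M'$ admits sequences $y_k\downarrow0$ and $x_k\to0$ with*
$$x_k\in M'(y_k),\qquad\operatorname{dist}(x_k,M'(0))>k\,\mu(y_k).$$

**Proof.** Both parts use the following observation. If (BC) holds and (Q0) fails, then
$$0\notin\Sigma,\qquad0\notin A,\qquad p(d)<0\ \text{ for some unit vector }d\in T.\tag{9}$$
The last assertion follows from (7) if $A\neq\emptyset$, and from $R\cap T\ne\{0\}$ if $A=\emptyset$.

**Part (i).** The hypothesis passes to companions, so it suffices to treat $(f,C)$.

Calmness is clear if $f\ge\alpha\|\cdot\|$ on $C$ for some $\alpha>0$. It also holds if there is a Slater point, that is, some $x_0\in C$ with $f(x_0)=-\delta<0$ (see [12]). Indeed, for $y>0$ and $x\in M(y)$, the point $(\delta x+yx_0)/(\delta+y)$ belongs to $M(0)$, and its distance from $x$ is at most $y\|x-x_0\|/\delta$.

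Under (Q0), the growth condition follows from (8) and $f\ge p$. We may therefore assume (9).

*Case (Q1).* Take $e\in\operatorname{ri}R\cap\operatorname{ri}T$. By (5), $p(e)<\infty$. For small $\varepsilon>0$, the point $x=d+\varepsilon e$ lies in $\operatorname{ri}R\cap\operatorname{ri}T$ and satisfies $p(x)<0$. By Lemma 3.1 and (5), $tx$ is a Slater point for small $t>0$.

*Case (Q2).* The convex cone $E=\operatorname{cone}(\operatorname{dom}f-C)$ has polar $S\cap-N$, so $H=\operatorname{cl}E$ is a subspace. It contains the closed subspace $L=\operatorname{span}Q$. Since $L^\perp=\operatorname{lin}N(Q;0)$, we have $\dim H/L<\infty$.

The cone $E$ contains a nonempty set $U$ that is open in $L$. Hence $\operatorname{span}E$ contains $L$, is closed, and equals $H$. Choose $k_1,\dots,k_m\in E$ forming a basis of $H$ modulo $L$. Then $U+\sum_i(0,\infty)k_i$ is open in $H$ and contained in $E$. A dense convex set with interior points is the whole space, so $E=H$.

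The Attouch–Brezis theorem [1] gives the subdifferential sum rule for two proper lsc convex functions on a Banach space whenever the difference of their domains generates, as a cone, a closed subspace. Thus (Q2) alone implies
$$\partial(f+i_C)(0)=A+N.\tag{10}$$
By (9), the origin does not minimize $f+i_C$. So a Slater point exists.

*Case (Q3).* Every nonzero point of $T\cap\Lambda$ lies in $\operatorname{ri}\Lambda$. In particular, $d\in\operatorname{ri}\Lambda$. If $C\cap\Lambda\ne\{0\}$, Lemma 3.1 provides a Slater point.

Suppose instead that $C\cap\Lambda=\{0\}$, and let $0\ne x\in C\cap\operatorname{dom}f$. The segment $[d,x]$ lies in $T\cap\operatorname{span}R$, starts in $\operatorname{ri}\Lambda$ and ends outside $\Lambda$. It must meet $\operatorname{rbd}\Lambda$, and by (Q3) it does so at the origin. Hence $x=-\|x\|d$ and $p(-d)>0$. This gives $f(x)\ge p(-d)\|x\|$, so the growth condition holds.

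**Part (ii).** *Step 1: a reduction.* It suffices to find a companion $(g,D)$ with
$$g\ge0\ \text{ on }D,\qquad\inf\{g(x)\mid x\in D,\ \|x\|=t\}=0\quad(0<t\le1).\tag{11}$$
Indeed, choose $y_k\downarrow0$ in $(0,1]$ with $\mu(y_k)<k^{-2}$, and put
$$\theta(t)=\sum_{j\ge1}2^{-j-1}y_j\,\big(\max\{t-1/j,0\}\big)^2.$$
This function is convex and nondecreasing. It satisfies $0<\theta(t)\le t^2$ for $t>0$, and $\theta(1/k)\le y_k/2$.

Adding $\theta(\|\cdot\|)$ to $g$ changes neither the domain nor the subdifferential at $0$. So $(g+\theta(\|\cdot\|),D)$ is a companion, and it has $M'(0)=\{0\}$. Points $x_k\in D$ with $\|x_k\|=1/k$ and $g(x_k)\le y_k/2$ have the required properties. The choice $\mu(y)=y$ contradicts (1).

*Step 2: failure of (BC).* In this case $A\ne\emptyset$ and $0\in\Sigma\setminus\operatorname{int}\Sigma$. The pair $(p,T)$ is a companion, and it satisfies (11) by (7) and (8).

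From now on, (BC) holds and (Q0)–(Q3) all fail. By (9) there is a unit vector $d\in T\cap\Lambda$. If $\operatorname{dom}f$ is solid, we choose $d\in T\cap\operatorname{rbd}\Lambda$, which is possible because (Q3) fails. By convexity, (11) will follow once we have a companion with
$$d\in D,\qquad g\ge0\ \text{ on }D,\qquad g(d)=0.\tag{12}$$

*Step 3: an admissible $\varphi$ with $\varphi(d)\le0$.* If $A\neq\emptyset$, take $\varphi=p$.

If $A=\emptyset$ and $R$ is not a subspace, some $s\in S$ does not vanish identically on $R$. Put $\varphi(x)=-\sqrt{-\langle s,x\rangle}$ on $R$ and $\varphi=\infty$ elsewhere. Then $\partial\varphi(0)=\emptyset$ and $\operatorname{dom}\varphi=R$, as required.

If $A=\emptyset$ and $R$ is a subspace, choose $u$ with $f(u)<0$. Choose $a\in X^*$ with $\langle a,d\rangle=1$ and $\langle a,u\rangle\ne0$. The operator $Vx=x+\langle a,x\rangle(u-d)$ is an automorphism of $X$ with $VR=R$ and $Vd=u$. Take $\varphi=f\circ V$.

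Put $K=\operatorname{cone}\operatorname{dom}\varphi$, so that $d\in K\cap T$ and $\operatorname{cl}K=R$. The cone $K$ is solid if $\operatorname{dom}f$ is solid, and it is infinite-dimensional otherwise. The same relation holds between $T$ and $C$.

*Step 4: reduction to a ray.* We claim that (12) can be achieved if there is an admissible $D$ with
$$D\cap K=\mathbb R_+d.\tag{13}$$
Any $g\ge\varphi$ is infinite outside $K$. So we only need an admissible $g\ge\varphi$ that is nonnegative on $\mathbb R_+d$ and vanishes at $d$.

If $\operatorname{dom}f$ is not solid, then $X$ is separable. Apply Lemma 3.3 in $X\times\mathbb R$ to the subspace $\mathbb Rd\times\mathbb R$ and the cone $-\operatorname{cone}\operatorname{epi}\varphi$. The resulting functionals have the form $(h_n,0)$ with $h_n(d)=0$. By Lemma 3.4(a), $g=\varphi_h$ works.

If $\operatorname{dom}f$ is solid and $p(d)=0$, then $g=\varphi$ works, since $\varphi\ge p$.

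If $\operatorname{dom}f$ is solid and $p(d)<0$, then $d\in\operatorname{rbd}\Lambda$ and Lemma 3.1 give $d\notin\operatorname{ri}R$. Take $e\in\operatorname{ri}K=\operatorname{ri}R$. An identity $-e=k-\lambda d$ with $k\in K$ and $\lambda\ge0$ would imply $(\lambda+1)d=e+k+d\in\operatorname{ri}R$. Hence $-e\notin K-\mathbb R_+d$, and Lemma 3.2(a) with $W=\mathbb R_+d$ supplies $g$. This proves the claim.

*Step 5: construction of the companion.* The following three cases cover all possibilities.

*(a) Neither $\operatorname{dom}f$ nor $C$ is solid.* Then $X$ is separable. Apply Lemma 3.3 to the subspace $\mathbb Rd\times\mathbb R$ and the two cones $-\operatorname{cone}\operatorname{epi}\varphi$ and $T\times\mathbb R$. By Lemma 3.4, $(\varphi_h,T_h)$ is a companion with $d\in T_h$ and $\varphi_h(d)=0$. On $T_h$ we have $h_n\ge-1/n$, and hence $\varphi_h\ge\sup_n(-2/n)=0$. This is (12).

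*(b) $K-T$ is not a subspace.* Then $-K\not\subseteq K-T$ or $T\not\subseteq K-T$. In the first case, Lemma 3.2(a) with $W=T$ gives (12) for $D=T$. In the second, Lemma 3.2(b) gives (13).

*(c) $H=K-T$ is a subspace, and at least one of $\operatorname{dom}f$ and $C$ is solid.* Suppose that both are solid. Take $e\in\operatorname{ri}K$ and $z\in\operatorname{ri}T$, and write $z-e=k-w$ with $k\in K$ and $w\in T$. Then $e+k=z+w\in\operatorname{ri}R\cap\operatorname{ri}T$, although (Q1) fails.

So exactly one of the two sets is solid. Call it $Q$, and let $L=\operatorname{span}Q$. Then $d\in L\subseteq H$ and $S\cap-N=H^\perp$. Since (Q2) fails, $\dim H/L=\infty$. This rules out the second and third assumptions in (ii), so $X$ is separable.

If $Q=C$, then $T\subseteq L$, and $K$ is infinite-dimensional modulo $L$. Apply Lemma 3.3 to $L\times\mathbb R$ and $-\operatorname{cone}\operatorname{epi}\varphi$. By Lemma 3.4(a), $(\varphi_h,T)$ is a companion satisfying (12).

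If $Q=\operatorname{dom}f$, then $K\subseteq L$, and $T$ is infinite-dimensional modulo $L$. By Lemmas 3.3 and 3.4(b), $D=T_h$ is admissible and satisfies (13). ∎

In finite dimensions solidity is automatic, and the result takes a shorter form.

**Corollary 3.6** *Let $\dim X<\infty$, and let $A,S,N$ be the data of a system. All systems with these data are calm if and only if $0\notin\operatorname{bd}(A+N)$ and*
$$S\cap-N\ \text{ is a subspace}\qquad\text{or}\qquad N^-\cap\operatorname{rbd}\big((A\cup S)^-\big)\subseteq\{0\}.$$

**Proof.** A finite-dimensional convex set has the same boundary as its closure. By (8), (Q0) implies $T\cap\Lambda=\{0\}$, and hence (Q3). Condition (Q1) implies that $R-T$ is a subspace, and hence (Q2). Now apply Theorem 3.5. ∎

**Remark 3.7** Theorem 3.5(i) contains the conditions of Henrion and Jourani. Under (3), one of the sets $\operatorname{int}A\cap-N$ and $A\cap-\operatorname{int}N$ is nonempty. So $0\in\operatorname{int}(A+N)$, and (BC) and (Q0) hold.

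If (4) holds and (3) fails, then $0\notin A+N$ and $S\cap-N=\{0\}$. By [3], a closed convex set in a Banach space is compactly epi-Lipschitzian exactly when it is solid and its affine hull has finite codimension. Hence $(\mathrm{CQ}^*)$ implies (Q2). By (10), $A+N$ is then weak\* closed, so (BC) holds.

**Remark 3.8** Consider any sufficient condition for calmness that is expressed through $A,S,N$ and may also require $\operatorname{dom}f$ or $C$ to be solid. This includes requirements that $f$ be continuous at $0$, or that $C$ or $\operatorname{epi}f$ be compactly epi-Lipschitzian. Such a condition passes to companions. Under the assumptions of (ii), it therefore implies the hypothesis of (i). This is the sense in which our criterion is the weakest one.

The following examples show that the improvement is strict and that none of the four qualifications can be omitted.

**Example 3.9** In $\mathbb R^3$, let
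$$f(x)=-x_1+i_{\{x_3=0\}}(x),\qquad C=\{x\mid x_1,x_3\ge0,\ x_2^2\le x_1x_3\}.$$
Then $A=\{(-1,0)\}\times\mathbb R$, $S=\mathbb Re_3$ and $-N=\{y\mid y_1,y_3\ge0,\ y_2^2\le4y_1y_3\}$. Since $\Sigma\subseteq\{y_1\le-1\}$, (BC) holds and (3) fails. Both $R\cap T=\mathbb R_+e_1$ and $S\cap-N=\mathbb R_+e_3$ are rays, so (4), (Q0), (Q1) and (Q2) fail. The sum rule fails too, because $(-1,1,0)\in\partial(f+i_C)(0)\setminus(A+N)$.

However, $\operatorname{rbd}\Lambda=\mathbb Re_2$ meets $T=C$ only at the origin. So (Q3) holds, and all systems with these data are calm.

Here the data force neither a Slater point nor an isolated solution. For $(f,C)$ the solution set is a ray. The companion $(f,D)$ with $D=\{x\mid x-\|x\|^2e_3\in C\}$ has no Slater point.

If we add a free variable $x_4$, then (BC) persists but (Q3) is lost. The companion $(f+x_4^2,\ D\times\mathbb R)$ is then not calm.

**Example 3.10** Let $X=\ell^2\times\ell^2\times\mathbb R^2$ and $Ju=(u_k/k)_k$. Put
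$$f(u,v,s,t)=s+i_{\{0\}}(v),\qquad C=\operatorname{Gph}J\times\mathbb R^2.$$
Both $\operatorname{dom}f$ and $C$ are closed subspaces of infinite codimension, and their intersection is $\{0\}\times\{0\}\times\mathbb R^2$. Thus (BC) and (Q1) hold, while (Q0) and (Q3) fail. The subspace $\operatorname{dom}f-C$ is dense and not closed. So (Q2), $(\mathrm{CQ}^*)$ and the Attouch–Brezis condition all fail.

**Example 3.11** The Hilbert cube $G=\{x\in\ell^2\mid|x_k|\le1/k\ \forall k\}$ is not solid, and $N(G;0)=\{0\}$. The systems $(\|\cdot\|+i_G,G)$ and $(x_1,G)$ both satisfy (BC). Among the four qualifications, the first system satisfies only (Q0) and the second only (Q2).

The system $(x_1+i_G,G)$ has the same $A,S,N$ as $(x_1,G)$, but it satisfies none of the qualifications. It therefore has a non-calm companion. This is why solidity has to be recorded along with the first-order data.

## 4 The intersection of two convex sets

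Let $C_1,C_2$ be closed convex sets containing $0$. Put $N_i=N(C_i;0)$ and $T_i=N_i^-$. The multifunction
$$t\mapsto\{x\mid\operatorname{dist}(x,C_1)+\operatorname{dist}(x,C_2)\le t\}$$
is calm at $(0,0)$ exactly when, for some $\kappa>0$,
$$\operatorname{dist}(x,C_1\cap C_2)\le\kappa\big(\operatorname{dist}(x,C_1)+\operatorname{dist}(x,C_2)\big)\quad\text{for all }x\text{ near }0.\tag{14}$$
In this case we call the pair *calm*. By [8, Theorem 4.3], it suffices that $\operatorname{bd}N_1\cap-\operatorname{bd}N_2=\{0\}$ and that one of the sets be compactly epi-Lipschitzian.

A *companion pair* consists of closed convex sets $D_1,D_2$ containing $0$ such that $N(D_i;0)=N_i$ and $D_i$ is solid whenever $C_i$ is.

**Theorem 4.1** *Each of the following conditions implies that all companion pairs are calm:*

- **(P0)** *$N_1+N_2=X^*$.*
- **(P1)** *$N_1\cap-N_2$ is a subspace, both sets are solid, and $\operatorname{span}C_1+\operatorname{span}C_2$ is closed.*
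- **(P2)** *$N_1\cap-N_2$ is a subspace of finite codimension in $\operatorname{lin}N_i$, for some $i$ with $C_i$ solid.*

*Conversely, suppose that $X$ is separable or that both sets are solid. If all companion pairs are calm, then one of these conditions holds.*

**Proof.** The conditions pass to companion pairs, so for sufficiency we treat $(C_1,C_2)$.

Under (P0), the set $(N_1\cap B^*)+(N_2\cap B^*)$ is weak\* compact, convex and absorbing. By Baire's theorem it contains some $\alpha B^*$ with $\alpha>0$. Hence $\alpha\|x\|\le\operatorname{dist}(x,C_1)+\operatorname{dist}(x,C_2)$, which gives (14).

Under (P1) or (P2), $H=\operatorname{cone}(C_1-C_2)$ is a closed subspace. For (P2) this was shown in the proof of (10), applied with $f=i_{C_1}$. For (P1), the cone is dense in $\operatorname{span}C_1+\operatorname{span}C_2$, and it has interior points there by the open mapping theorem.

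The passage from here to (14) is standard (cf. [2]). The Robinson–Ursescu theorem [13, 15] gives $\delta>0$ with $\delta B\cap H\subseteq(C_1\cap B)-(C_2\cap B)$. Let $c_i\in C_i$ and $\eta=\|c_1-c_2\|>0$. Choose $b_i\in C_i\cap B$ with $b_1-b_2=\delta(c_2-c_1)/\eta$. Then $(\delta c_1+\eta b_1)/(\delta+\eta)$ belongs to $C_1\cap C_2$ and lies within $\eta(1+\|c_1\|)/\delta$ of $c_1$. Taking $c_1,c_2$ almost nearest to $x$ proves (14).

For the converse, note that $(T_1,T_2)$ is a companion pair. By homogeneity it satisfies the inequality in (14) on all of $X$. If $T_1\cap T_2=\{0\}$, taking subdifferentials at $0$ in this inequality gives $B^*\subseteq N_1+N_2$. This is (P0).

Now let $0\ne v\in T_1\cap T_2$. Every companion pair has $\operatorname{dist}(tv,D_i)=o(t)$ as $t\downarrow0$. By calmness, no companion pair can have $D_1\cap D_2=\{0\}$. We apply the lemmas of Section 3 with $d=0$.

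Lemma 3.2(b) shows that $T_2\subseteq T_1-T_2$ and $T_1\subseteq T_2-T_1$. So $H=T_1-T_2$ is a subspace, and $N_1\cap-N_2=H^\perp$.

Suppose that neither set is solid. Apply Lemma 3.3 to $T_1$ and $-T_2$ with $L=\{0\}$. By Lemma 3.4(b), $(T_1)_h$ and $(T_2)_{-h}$ form a companion pair. Their common points satisfy $\|x\|\le1/n$ for all $n$, so the intersection is $\{0\}$. This is impossible.

Suppose that only one set is solid, say $C_1$, and that (P2) fails. Then $T_2$ is infinite-dimensional modulo $L=\operatorname{span}C_1$. Lemmas 3.3 and 3.4(b) give a companion pair $(T_1,(T_2)_h)$ with intersection $\{0\}$. This is again impossible.

Finally, let both sets be solid, and put $L_i=\operatorname{span}C_i$. As in Step 5(c) above, there is a point $e\in\operatorname{ri}T_1\cap\operatorname{ri}T_2$. Near $e$, the cone $T_i$ coincides with $L_i$. Translating by $e$ and scaling, we obtain from the inequality for $(T_1,T_2)$ that
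$$\operatorname{dist}(x,L_1\cap L_2)\le\kappa\operatorname{dist}(x,L_2)\qquad(x\in L_1).$$
So the natural map $L_1/(L_1\cap L_2)\to X/L_2$ has closed range. Hence $L_1+L_2$ is closed, and (P1) holds. ∎

## 5 The nonseparable case

Separability entered the proof of Theorem 3.5 only through Lemma 3.3. We now show that part (ii) becomes false if its standing assumption is dropped.

**Theorem 5.1** *There is a system $(f,C)$ in a nonseparable Hilbert space, with $C$ a closed subspace, which satisfies none of (Q0)–(Q3) although all its companions are calm.*

**Proof.** Let $\Gamma=\{-1,1\}^{\mathbb N}$ and $X=\mathbb R\times\ell^2\times\ell^2(\Gamma)$. Let $\pi$ be the projection onto the middle factor. Define $J:\ell^\infty\to\ell^2$ by $Jw=(w_k/k)_k$. Put
$$b_\sigma=(1,J\sigma,e_\sigma)\quad(\sigma\in\Gamma),\qquad\Omega=\operatorname{cl}\operatorname{conv}\{b_\sigma\mid\sigma\in\Gamma\},\qquad R=\operatorname{cone}\Omega.$$
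The cone $R$ is closed, since $\Omega$ is closed and bounded and its points have first coordinate $1$. Define
$$f(t,u,v)=-t+i_R(t,u,v),\qquad C=\ker\pi.$$
Then $p=f$.

Flipping the $j$-th sign of $\sigma$ and letting $j\to\infty$ exhibits $(1,J\sigma,0)$ as a weak limit of points of $\Omega$. So $(1,J\sigma,0)\in\Omega$. It follows that $(1,0,0)\in\Omega\cap C$ and that $\Omega$ spans a dense subspace of $X$. Since $p(1,0,0)=-1$, condition (Q0) fails. Since $\pi R\subseteq J\ell^\infty\neq\ell^2$, the cone $R$ is not solid, so (Q1) and (Q3) fail. Finally, $S\cap-N=\{0\}$ has infinite codimension in $N=C^\perp$, so (Q2) fails.

Let $(g,D)$ be a companion. Since $D$ is solid and $\operatorname{cl}\operatorname{cone}D=C$, formula (5) shows that $D$ is a neighbourhood of $0$ in $C$. Consider the increasing sequence of closed convex sets
$$\Omega_n=\{b\in\Omega\mid g(b/n)\le-1/(2n)\}.$$
Their union is dense in $\Omega$. Indeed, for $b\in\Omega$, (6) shows that $(b,-1)$ is a limit of points $(x_j,r_j)\in\operatorname{cone}\operatorname{epi}g$. After rescaling we may assume that $x_j\in\Omega$. Once $r_j<-1/2$, the point $x_j$ belongs to $\Omega_n$ for large $n$.

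If some $\Omega_n$ meets $C$, then $(g,D)$ has a Slater point and is calm. Suppose that none does. For large $n$, the set $\pi\Omega_n$ is nonempty, convex and weakly compact, and it omits $0$. Choose $u_n\in\ell^2$ that is strictly positive on it. Normalize $u_n$ so that $a_n=(u_{n,k}/k)_k$ has norm $1$ in $\ell^1$.

Fix $\sigma\in\Gamma$, and let $\lambda(b)$ be the $e_\sigma$-coordinate of $b$. The inequality
$$\langle u_n,\pi b\rangle\le\lambda(b)\langle a_n,\sigma\rangle+1-\lambda(b)$$
holds at every $b_\tau$, and hence on $\Omega$. For $b\in\bigcup_m\Omega_m$, its left side is positive for large $n$. Letting such points $b$ tend to $b_\sigma$, we obtain $\liminf_n\langle a_n,\sigma\rangle\ge0$.

The same holds for $-\sigma$, so $\langle a_n,\sigma\rangle\to0$ for every $\sigma\in\Gamma$. Since $\Gamma$ spans a dense subspace of $\ell^\infty$, the unit vectors $a_n$ converge weakly to $0$ in $\ell^1$. This contradicts Schur's theorem that weakly convergent sequences in $\ell^1$ converge in norm. ∎

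## 6 Conclusion

For the system (2) in a separable Banach space, Theorem 3.5 determines exactly when the first-order data, together with solidity, guarantee calmness. There is no intermediate case. Either every companion has a linear error bound, or the data guarantee no Hölder, logarithmic or other prescribed rate. Theorem 4.1 settles the corresponding calmness question for two sets.

The sufficient conditions hold in all Banach spaces. In nonseparable spaces, outside the cases listed in Theorem 3.5(ii), Theorem 5.1 shows that further qualifications exist. We do not have a description of them.
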